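# Dependency Depth Determines the Manipulability of Multi-Type Probabilistic Serial

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-type probabilistic serial (MPS) mechanism is sd-efficient and sd-envy-free under acyclic CP-net preferences, but it can be manipulated. We determine by how much. Fix the number of types, let each type have $m$ items, and let all dependency graphs be subgraphs of a directed graph $G$. The incentive ratio of MPS is at most $2$ if $G$ has no edges. It is $\Theta(m^{d/(d+1)})$ if $G$ is acyclic and its longest path has $d\ge1$ edges, and $\Theta(m/\log m)$ if $G$ has a directed cycle. If the misreport must stochastically dominate the truth, the last two ratios become $\Theta(m^{(d-1)/d})$ and $\Theta(m/\log m)$. These bounds hold for every common number of copies of the items. Replicating the agents along with the items does restore incentives, but reducing the additive gain to a small $\varepsilon$ takes $\Theta(m^d/\varepsilon)$ replicas in the acyclic case and $2^{\Theta(m)}/\varepsilon$ in the cyclic case. The cyclic bounds also hold for unrestricted linear preferences over two or more types.

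## 1 Introduction

Suppose that an agency divides food (F) and beverages (B) among $n$ families, and that the beverage a family wants depends on the food it receives. A family that lies about food changes the times at which other families switch from one food to the next. This changes what they drink, and may leave a scarce beverage to the liar. *How much can a single family gain in this way?*

We study this question for *multi-type resource allocation problems (MTRAs)*, in which each agent receives a distribution over bundles with one item of each type. Wang et al. (2020) extended the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin (2001) to MTRAs. In their mechanism, MPS, all agents eat their best available bundles simultaneously. They proved that MPS is sd-efficient and sd-envy-free for acyclic CP-nets, and weak-sd-strategyproof when the dependency graphs have no edges. They also showed by an example that one shared edge can destroy weak-sd-strategyproofness.

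That example leaves the size of the problem open. The usual measure is the *incentive ratio*, the largest factor by which a misreport can increase an agent's utility. For PS it is $3/2$ (Wang, Wei, and Zhang 2020). For the families above, with $n$ items of each type, we show that it is $\Theta(\sqrt n)$. If foods may also depend on beverages for some families, it is $\Theta(n/\log n)$.

**Table 1.** Manipulability of MPS with $p$ types, $m$ items per type, $q$ copies of each item and $n=qm$ agents. Hidden constants depend only on $p$. The entry marked † is due to Wang et al. (2020) for $q=1$.

| Preference domain | Incentive ratio | Ratio for lossless misreports | Replicas needed for additive gain at most a small $\varepsilon$ |
|---|---|---|---|
| $G$ has no edges | at most $1+1/q$ | $1$ † | at most $\lceil 1/\varepsilon\rceil$ |
| $G$ is acyclic of depth $d\ge1$ | $\Theta(m^{d/(d+1)})$ | $\Theta(m^{(d-1)/d})$ | $\Theta(m^d/\varepsilon)$ |
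| $G$ has a directed cycle | $\Theta(m/\log m)$ | $\Theta(m/\log m)$ | $2^{\Theta(m)}/\varepsilon$ |
| Linear orders, $p\ge2$ | $\Theta(m/\log m)$ | $\Theta(m/\log m)$ | $2^{\Theta(m)}/\varepsilon$ |

**Our Contributions.** Let $G$ be the graph of dependencies that agents may use. For a fixed number of types, we classify the manipulability of MPS for every $G$ (Table 1). A misreport is *lossless* if its outcome stochastically dominates the truthful one. For acyclic $G$ whose longest path has $d\ge 1$ edges, we show in

- Theorem 1 that the incentive ratio is $\Theta(m^{d/(d+1)})$;
- Theorem 2 that restricting to lossless misreports removes exactly one level of depth;
- Theorem 3 that the largest additive gain in a $q$-fold replica is $\Theta(\min\{1,m^d/q\})$.

Theorem 4 treats graphs with a directed cycle, and Corollary 1 treats linear preferences.

**Discussions.** The upper bounds rest on a distinction between two ways in which the truthful and manipulated runs can differ. Within one type, a difference in *remaining supply* is never amplified. However, it produces a difference in *who eats what* each time an item runs out, and the next type reacts to all of these differences. Each edge can therefore multiply the effect of a lie by the number of items exhausted so far.

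The lower bounds realize this multiplication with simple preferences. Every CP-net has at most one edge, and the manipulator's true and reported CP-nets have none. All our results are worst-case statements about MPS. They do not bound the manipulability of other fair and efficient mechanisms.

## 2 Related Work

The incentive ratio was introduced for markets by Chen, Deng, and Zhang (2011). The closest result to ours is the bound of $3/2$ for PS with at least as many agents as items (Wang, Wei, and Zhang 2020). We use their reduction to zero-one utilities. Their proof relies on a monotonicity property of single-type eating, which fails once preferences have dependencies. Kojima and Manea (2010) show that, for a fixed utility function and set of objects, truth-telling in PS is dominant once every object has enough copies. Remark 1 shows that this does not extend to MPS.

For linear preferences, MPS is a special case of the bundled PS mechanism of Nguyen, Peivandi, and Vohra (2016). That mechanism is strategyproof in the large in the sense of Azevedo and Budish (2019); see also Nguyen, Teytelboym, and Vardi (2025). This is a limit statement for a fixed set of goods. Corollary 1 shows that a worst-case guarantee in replicas needs a market of exponential size, even for bundles of two items.

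Two ideas behind our proofs have precedents elsewhere. Order-preserving maps that conserve mass do not expand $\ell_1$ distances (Crandall and Tartar 1980), and the first half of Lemma 2 is a statement of this kind. Afek, Mansour, and Ostfeld (1999) showed that max-min fair rates in networks can be exponentially sensitive to a single session. Lemma 3 and our cyclic construction are analogues for eating.

### CP-net Preferences

CP-nets are due to Boutilier et al. (2004). Guo et al. (2021) prove that MPS is weak-sd-strategyproof for lexicographic preferences, and Sikdar et al. (2021) study mechanisms that allocate the types in sequence. We know of no earlier result that relates the size of the gain under MPS to the dependency graph.

## 3 Preliminaries

An MTRA has $p$ types $D_1,\dots,D_p$. Each type has $m\ge2$ divisible items, each item has an integer supply $q\ge1$, and there are $n=qm$ agents. The model of Wang et al. (2020) is the case $q=1$. The set of *bundles* is $\mathcal D=D_1\times\dots\times D_p$. An agent's *allocation* is a probability distribution on $\mathcal D$.

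**Partial Preferences.** A preference $\succ$ is a strict partial order on $\mathcal D$. A set $U\subseteq\mathcal D$ is an *upper set* if $\mathbf y\in U$ and $\mathbf x\succ\mathbf y$ imply $\mathbf x\in U$. The *upper contour set* of $\mathbf y$ is $U(\succ,\mathbf y)=\{\mathbf x:\mathbf x\succeq\mathbf y\}$. An allocation *stochastically dominates* another if it gives at least the same share to every upper contour set.

**Acyclic CP-nets.** An acyclic CP-net has an acyclic *dependency graph* on the types. For each type $i$ and each choice of items of its parent types, it has a *row*, which is a linear order on $D_i$. Replacing one item of a bundle by an item that is higher in the applicable row improves the bundle, and $\succ$ is the transitive closure of these improvements. A CP-net without edges is *independent*.

**Fact 1** (Wang et al. 2020, Proposition 1 and its proof). *Let $D_i'\subseteq D_i$ be nonempty for each $i$. Go through the types in a topological order of an acyclic CP-net, and choose the best item of $D'_i$ in the applicable row. The resulting bundle is preferred to every other bundle in $D'_1\times\dots\times D'_p$.*

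For a directed graph $G$ on the types, without loops, let $\mathcal C(G)$ be the set of acyclic CP-nets whose dependency graphs are subgraphs of $G$. The graph $G$ may have cycles, since different agents may use different edges. If $G$ is acyclic, its *depth* is the number of edges on a longest directed path.

**The MPS Mechanism.** Each report is extended to a linear order on $\mathcal D$ by a fixed rule. At each time $t\in[0,1)$, every agent eats the first bundle in her order whose items are all available. She consumes each of its items at unit rate. Her share of a bundle is the time she spends eating it. Each type lasts until time $1$. By Fact 1, the extension is irrelevant for an acyclic CP-net.

**Measures of Manipulability.** Agent 1 is the manipulator, and $\succ_1$ is her true preference. We compare the *truthful run* with a *second run* in which only her report changes. Her allocations in these runs are $P$ and $P'$. The misreport is *lossless* if $P'$ stochastically dominates $P$.

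Every nonnegative utility function that is monotone in $\succ_1$ is a nonnegative combination of indicators of upper sets. Thus it suffices to consider nonempty upper sets $U$ of $\succ_1$. Taking maxima over such sets and over profiles and misreports in $\mathcal C(G)$, we define:

- the *incentive ratio* $\rho(G)=\max P'(U)/P(U)$;
- the *lossless ratio* $\rho^{sd}(G)$, which is the same maximum over lossless misreports;
- the *replica gain* $\gamma(G)=\max\,(P'(U)-P(U))$, where the true profile must consist of $q$ copies of an $m$-agent profile.

Strictly monotone utilities approximate indicators, so they give the same suprema. Asymptotic bounds hold for all $q\ge1$ and all $m$ above a threshold. The threshold and the hidden constants depend only on $p$. Our upper bounds hold for arbitrary misreports, including those outside $\mathcal C(G)$.

## 4 Propagation of a Misreport under MPS

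Let $v_o(t)$ be the remaining supply of item $o$ in the truthful run, and let $\tau_o$ be the time at which it is exhausted. Primes refer to the second run. Put
$$z_o=v'_o-v_o,\qquad \sigma_o=\min\{\tau_o,\tau'_o\},\qquad \Phi(t)=\sum_o z_o(t)^+ ,$$
where $x^+=\max\{x,0\}$. We measure sets of agent–time pairs $(j,t)$ by summing lengths of time over agents. We use three observations.

**(O1)** Each type is consumed at rate $qm$. So no item is exhausted before time $1/m$, and at most $2mT$ items of a type have $\sigma_o\le T$.

**(O2)** Consider the pairs $(j,t)$ in which $j$ eats $o$ in one run while $o$ is exhausted in the other. They all have $t\ge\sigma_o$, and their measure is $|z_o(\sigma_o)|$.

**(O3)** The functions $z_o$ are piecewise linear. Let $S\subseteq D_i$. Except at finitely many times, the derivative of $\sum_{o\in S}z_o^+$ is a sum over agents. An agent who eats $a\in D_i$ in the truthful run and $b\in D_i$ in the second run contributes
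$$\mathbf 1[a\in S,\ z_a>0]-\mathbf 1[b\in S,\ z_b>0].$$
Suppose that $a\ne b$ and that she uses the same row in both runs. If the row ranks $a$ higher, then $a$ is exhausted in the second run and $z_a<0$. Otherwise $b$ is exhausted in the truthful run and $z_b>0$.

The first lemma bounds the gain by the supply that the lie saves.

**Lemma 1.** *Let $\succ_1$ be an acyclic CP-net or a linear order, and let $U$ be a nonempty upper set. Let $T$ be the first time at which no bundle of $U$ is available in the truthful run. Then $P(U)=T\ge1/m$ and $P'(U)\le T+\Phi(T)$. In a replica, $P'(U)\le T+\Phi(T)/q$.*

*Proof.* An agent who reports $\succ_1$ eats from $U$ whenever some bundle of $U$ is available. Hence $P(U)=T$, and $T\ge1/m$ by (O1).

Every bundle of $U$ contains an item of $X=\{o:\tau_o\le T\}$. At time $T$ of the second run, the total supply of $X$ is at most $\Phi(T)$. Whenever agent 1 eats from $U$, this supply falls at rate at least $1$. In a replica her $q-1$ truthful copies then also eat from $U$, so it falls at rate at least $q$. ∎

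Fix $T\in[0,1]$ and a profile in $\mathcal C(G)$. Let $E_i$ be the measure of pairs $(j,t)$ with $t<T$ in which $j$ eats different items of type $i$ in the two runs. Call $(j,t)$ *regular for $i$* if $j\neq1$ and her two bundles agree on all parents of $i$ in $G$. Let $F_i$ be the measure of the irregular pairs with $t<T$. Then
$$F_i\le T+\sum_{h\to i}E_h. \tag{1}$$

**Lemma 2.** *For every $t\le T$ we have $\sum_{o\in D_i}z_o(t)^+\le F_i$. Moreover, $E_i\le(1+2mT)F_i$.*

*Proof.* Apply (O3) with $S=D_i$. A regular pair uses the same row in both runs, so it contributes at most $0$. An irregular pair contributes at most $1$. This proves the first claim. Since $\sum_{o\in D_i}z_o=0$, it also gives $|z_o(t)|\le F_i$ for all $o\in D_i$ and $t\le T$.

In a regular pair counted by $E_i$, the agent eats, in one run, an item of $D_i$ that is exhausted in the other. By (O1) and (O2), these pairs have measure at most $2mT\cdot F_i$. The irregular pairs add at most $F_i$. ∎

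For arbitrary preferences, each exhausted item can at most double our bound on the disagreement. The proofs omitted from the main text are in the Appendix.

**Lemma 3.** *For arbitrary reports and every $T\in[0,1]$, we have $\Phi(T)\le pT\,4^{pmT}$.*

A lossless lie cannot start in a type that depends on nothing. The proof adapts the weak strategyproofness arguments of Bogomolnaia and Moulin (2001) and Wang et al. (2020).

**Lemma 4.** *Suppose that the profile is in $\mathcal C(G)$, the misreport is lossless, and type $i$ has no parent in $G$. Then every agent eats the same item of type $i$ in both runs at all times.*

The next example shows why the factor $mT$ in Lemma 2 is needed.

**Example 1.** Two large groups $A$ and $B$ each consume one item per tick of time. Each eats its own sequence of foods. While on its $w$-th food, each group wants the same beverage $b_w$, and moves to a fallback when $b_w$ runs out.

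If the groups are synchronized, each spends half a tick on its fallback. Now let $A$ run $\delta\le1$ ticks ahead. Then $b_w$ runs out $\delta/2$ ticks earlier, so $B$ spends $(1+\delta)/2$ ticks on its fallback and $A$ spends $(1-\delta)/2$. The lead in food is not used up, so this happens for every $w$. After $2k$ foods, $B$ has eaten $k\delta$ more of its fallback. If that fallback is the sequence that a third group is eating, the third group is now $k\delta$ ticks ahead. ∎

We repeat this step along a walk in $G$. A *route* is a walk $i_0\to\dots\to i_L$ with $L\ge1$ that either is a path or runs around one simple cycle, possibly many times. Let $r=\lfloor m/(2p+2)\rfloor$. For an integer $k\ge2$, define
$$\delta_0=\frac{k}{qr+1},\qquad \delta_s=k\delta_{s-1}+\delta_{s^-},\qquad \Delta=k\delta_{L-1}. \tag{2}$$
Here $s^-$ is the last index before $s$ with $i_{s^-}=i_s$, and the term is omitted if there is none. The sequence $\delta_s$ is increasing. We call the route and $k$ *admissible* if
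$$24k(L+1)\le r\quad\text{and}\quad\delta_{L-1}\le1 .$$

**Proposition 1.** *Let a route and $k$ be admissible. In each case below, there are a profile in $\mathcal C(G)$, a misreport, and an upper contour set $U$ with the stated properties.*

*(a) If $q\Delta\ge1/2$, then $U$ consists of agent 1's favorite bundle, $P(U)\le3k(L+1)/r$, and $P'(U)\ge1/4$.*

*(b) If $q\Delta\ge1/2$ and $i_0$ has a parent in $G$, then the misreport is lossless and the two inequalities in (a) hold.*

*(c) If $i_L\ne i_0$, then the profile is a replica and $P'(U)-P(U)\ge\min\{\Delta,3\}/8$.*

*Every CP-net used has at most one edge, and both CP-nets of agent 1 are independent.*

## 5 Manipulability under Acyclic Dependency Graphs

**Proposition 2.** *If $G$ has no edges, then $\rho(G)\le1+1/q$, $\rho^{sd}(G)=1$, and $\gamma(G)\le1/q$.*

One edge already makes the ratio unbounded, and each further level of depth raises its exponent.

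**Theorem 1.** *If $G$ is acyclic of depth $d\ge1$, then $\rho(G)=\Theta(m^{d/(d+1)})$. The lower bound holds for the manipulator's share of her favorite bundle.*

*Proof.* Take $U$ and $T$ as in Lemma 1. Since $mT\ge1$, inequality (1) and Lemma 2 give
$$F_i\le T+3mT\sum_{h\to i}F_h .$$
Expand this recursion. Each directed path with $\ell\ge0$ edges contributes $T(3mT)^\ell$ to the bound on $\sum_iF_i$. A path in an acyclic graph is determined by its vertex set, so there are fewer than $2^p$ paths. Hence
$$\Phi(T)\le(2^p-1)\,T\,(3mT)^d. \tag{3}$$
By Lemma 1 and $P'(U)\le1$,
$$\frac{P'(U)}{P(U)}\le\min\Big\{\frac1T,\ 2^p(3mT)^d\Big\}\le\big(2^p(3m)^d\big)^{1/(d+1)}.$$
The last step takes the geometric mean with weights $d/(d+1)$ and $1/(d+1)$.

For the lower bound, take a path with $L=d$ edges and let $k=\lceil(r+1)^{1/(L+1)}\rceil$. Then $\delta_{L-1}=k^L/(qr+1)$, so the path and $k$ are admissible for large $m$. Also $q\Delta\ge k^{L+1}/(r+1)\ge1$. Proposition 1(a) gives a ratio of at least $r/(12k(L+1))=\Omega(m^{d/(d+1)})$. ∎

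**Remark 1.** In this lower bound, $k$ and agent 1's true preference do not depend on $q$. So with two types and one edge, a single utility function on a fixed set of items admits a profitable misreport for every number of copies. This contrasts with the theorem of Kojima and Manea (2010) for PS.

Weak-sd-strategyproofness forbids any gain from a lossless misreport. The next theorem measures how far MPS is from this property.

**Theorem 2.** *If $G$ is acyclic of depth $d\ge1$, then $\rho^{sd}(G)=\Theta(m^{(d-1)/d})$.*

*Proof.* By Lemma 4, a type $i$ without parents has $E_i=0$ and contributes nothing to $\Phi$. The other types induce a graph of depth at most $d-1$. So (3) holds with $d-1$ in place of $d$, and the ratio is at most $(2^p(3m)^{d-1})^{1/d}$.

For $d=1$ the lower bound is trivial. For $d\ge2$, delete the first vertex of a longest path. This leaves a route with $L=d-1$ whose first type has a parent. Choose $k=\lceil(r+1)^{1/(L+1)}\rceil$ as before and apply Proposition 1(b). ∎

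Extra copies of the items do not help because the manipulator can be the only agent who wants the supply that she saves. In a replica she must share it.

**Theorem 3.** *If $G$ is acyclic of depth $d\ge1$, then $\gamma(G)=\Theta(\min\{1,m^d/q\})$.*

*Proof.* Lemma 1 and (3) give $\gamma(G)\le2^p(3m)^d/q$, and clearly $\gamma(G)\le1$.

For the lower bound, take a path with $d$ edges and let
$$k=\min\Big\{\Big\lfloor \frac r{24(d+1)}\Big\rfloor,\ \big\lceil(qr+1)^{1/(d+1)}\big\rceil\Big\}.$$
For large $m$ we have $k\ge2$ and $k^d\le qr+1$, so this choice is admissible. Moreover, $\Delta=k^{d+1}/(qr+1)=\Omega(\min\{1,m^d/q\})$. Apply Proposition 1(c). ∎

## 6 Manipulability under Cyclic Dependency Graphs

When $G$ has a cycle, a lie can be amplified by a constant factor many times over. Each individual CP-net is still acyclic.

**Theorem 4.** *If $G$ has a directed cycle, then $\rho(G)$ and $\rho^{sd}(G)$ are both $\Theta(m/\log m)$. There is a constant $\alpha>0$, depending only on $p$, such that*
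$$\Omega\big(\min\{1,2^{\alpha m}/q\}\big)\le\gamma(G)\le p\,4^{pm}/q .$$

*Proof.* *(1) Upper bounds.* Lemmas 1 and 3 give the bound on $\gamma(G)$, and
$$P'(U)/P(U)\le\min\{1/T,\ 1+p\,4^{pmT}\}.$$
If $T\ge(\log_2m)/(4pm)$, the first term is at most $4pm/\log_2m$. Otherwise the second is at most $1+p\sqrt m\le4pm/\log_2m$.

*(2) Lower bound on the ratios.* Let $k=2$, and define $\delta_s$ by (2) along an infinite walk around a simple cycle. Then
$$2\delta_{s-1}\le\delta_s\le3\delta_{s-1},\qquad \frac2{r+1}\le q\delta_0\le\frac2r .$$
Let $L$ be least with $q\delta_{L-1}\ge1/4$. For large $m$ we have $2\le L=O(\log m)$ and $\delta_{L-1}<3/(4q)$. So the route is admissible and $q\Delta\ge1/2$. Proposition 1(b) gives $\rho(G)\ge\rho^{sd}(G)\ge r/(24(L+1))=\Omega(m/\log m)$.

*(3) Lower bound on the replica gain.* Use the same walk. Let $L_0=\lfloor r/48\rfloor-1$, and let $L_1$ be the largest integer at most $L_0$ with $\delta_{L_1-1}\le1$. For large $m$ we have $L_1\ge2$. Choose $L\in\{L_1-1,L_1\}$ with $i_L\neq i_0$. This route is admissible.

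If $L_1<L_0$, then $\delta_{L_1}>1$, so $\delta_{L-1}>1/9$. If $L_1=L_0$, then $\delta_{L-1}\ge2^{L_0-1}/(qr+1)\ge2^{\alpha m}/q$ for a suitable $\alpha>0$. Apply Proposition 1(c). ∎

Thus two types that depend on each other are already as manipulable, up to a constant factor, as arbitrary linear preferences.

**Corollary 1.** *For fixed $p\ge2$, all bounds of Theorem 4 hold when the domain consists of all linear orders on $\mathcal D$.*

*Proof.* The upper bounds use only Lemmas 1 and 3. For the lower bounds, let $G$ contain a cycle of length two, and replace every CP-net by a linear extension. Use the same extension for identical CP-nets, and let $U$ be an initial segment of the extension of $\succ_1$. By Fact 1, neither run changes. The misreport in Proposition 1(b) weakly increases the share of every upper set, as its proof shows, so it remains lossless. ∎

## 7 Conclusion and Future Work

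For a fixed number of types, the order of manipulability of MPS depends on the dependency graph only through its depth and the presence of a cycle. We have not determined the best dependence of the constants on $p$, or the constant in the exponent of Theorem 4. It would also be interesting to know whether amplification occurs for randomly generated CP-nets, and how dependency depth affects the convergence of multi-type random priority to MPS in large markets.

## A Appendix

### Proof of Lemma 3

Let $E(t)$ be the measure of pairs $(j,t')$ with $t'<t$ in which $j$ eats different bundles in the two runs. Then $|z_o(t)|\le E(t)$ and $\Phi(t)\le pE(t)$.

Suppose that $j\neq1$ eats different bundles. The one that comes first in her linear order is unavailable in the other run. So she is eating an item that is exhausted in the other run, and (O2) applies.

List the items with $\sigma_o<T$ as $o_1,\dots,o_\ell$, in nondecreasing order of $\sigma_o$. By (O1), $\ell\le2pmT$. Put $e_a=|z_{o_a}(\sigma_{o_a})|$. Agent 1 contributes at most $T$ to $E(T)$, so (O2) gives
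$$e_a\le E(\sigma_{o_a})\le T+e_1+\dots+e_{a-1}.$$
By induction, $T+e_1+\dots+e_a\le2^aT$. Therefore $E(T)\le T+e_1+\dots+e_\ell\le4^{pmT}T$. ∎

### Proof of Lemma 4

We first show that $P'(U)\ge P(U)$ for every nonempty upper set $U$. The bundles that agent 1 eats in the truthful run form a decreasing chain, by Fact 1. If $\mathbf y$ is the last of them in $U$, then
$$P(U)=P(U(\succ_1,\mathbf y))\le P'(U(\succ_1,\mathbf y))\le P'(U).$$

Every true preference has a single row for type $i$. Suppose that the lemma fails, and let $t_0$ be the first time at which some agent eats different items of this type. The supplies of $D_i$ agree at $t_0$, so this agent is agent 1. Let $a$ be her truthful item at $t_0$.

The items she ranks above $a$ are exhausted by $t_0$, and she has equal shares of them in the two runs. The bundles whose type-$i$ item is at least as good as $a$ form an upper set. Hence
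$$\text{agent 1 receives at least as much of $a$ in the second run as in the truthful run.} \tag{4}$$
In the truthful run she eats $a$ throughout $[t_0,\tau_a)$. In the second run she misses an interval starting at $t_0$. So (4) implies $\tau'_a>\tau_a$. In particular $\tau_a<1\le q$, so some other agent eats $a$ in the truthful run.

Apply (O3) with $S=D_i\setminus\{a\}$ on $[t_0,\tau_a)$. Agent 1 contributes at most $0$, since she eats $a$ in the truthful run. Every other agent also contributes at most $0$, since an item exhausted in the truthful run during this interval is not $a$. Thus $z_o\le0$ for all $o\in S$ on this interval.

It follows that, before $\tau_a$, every item of $D_i$ available in the second run is available in the truthful run. So an agent $j\ne1$ who eats $a$ at some time in the truthful run also eats it at that time in the second run. She then continues until $\tau'_a>\tau_a$. The other agents therefore receive strictly more of $a$ in the second run, which contradicts (4). ∎

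### Proof of Proposition 1

**Units.** Let $c=qr$, and call a group of $c$ agents a *crowd*. We measure time in *ticks* $\theta=rt$, and amounts in *items* of $q$ units. A crowd consumes one item per tick, and a single agent consumes $1/c$ of an item per tick. Put
$$\theta_s=s(2k+1),\qquad \omega=\theta_L+2k\le3k(L+1)\le r/8 .$$
The construction has stages $s=1,\dots,L$, and they all end by tick $\omega$.

Let $H=\{i_0,\dots,i_{L-1}\}$. Each $h\in H$ has a unique successor $h^+$ on the route. For $0\le s<L$, let
$$N_s=k\cdot|\{s':1\le s'\le s,\ i_{s'}=i_s\}| .$$

**Items.** A *queue* is a sequence of items of one type, numbered from $0$. We reserve the following distinct items:

- for each $h\in H$, two queues $Q_h$ and $Q_h^*$ of type $h$, each of length $4k(L+1)$;
- for each stage $s$, *gates* $b_{s,0},\dots,b_{s,2k-1}$ of type $i_s$;
- an *output queue* $Y$ of type $i_L$, of length $k$ in (a) and (b), and $k+1$ in (c);
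- at most two further items of each type, used only in (b).

This reserves at most $12k(L+1)\le m/2$ items of each type. The other items are *fillers*. Divide the agents into $m$ blocks of size $q$, with every crowd a union of blocks. Give each block one filler of each type, using each filler for at most two blocks.

We specify a row by a *list*. The row ranks the listed items first, then the agent's own filler, then the remaining items in a fixed order. Unspecified lists are empty. While agents eat only listed items and their own fillers, each filler has at most $2q$ consumers. Hence no filler runs out before time $1/2$, and until then agents eat nothing else.

Everyone who eats from $Q_h$ or $Q_h^*$ does so in queue order. The *position* of such a queue is the total amount consumed from it. Item $w$ is being eaten while the position is in $[w,w+1)$.

**Crowds.** For each $h\in H$ there are two crowds $A_h$ and $B_h$, whose CP-nets have the single edge $h\to h^+$. In type $h$, crowd $A_h$ lists $Q_h$ and crowd $B_h$ lists $Q_h^*$. For each stage $s$ with $i_{s-1}=h$ and each $0\le w<2k$, they have the following rows for type $h^+=i_s$:

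- given item $\theta_s+N_{s-1}+w$ of $Q_h$, crowd $A_h$ lists $b_{s,w}$, followed by $Y$ if $s=L$;
- given item $\theta_s+w$ of $Q_h^*$, crowd $B_h$ lists $b_{s,w}$, followed by $Q_{i_s}$ if $s<L$.

Different stages use different rows, since $\theta_s$ grows by $2k+1$ per stage and $N_s$ is nondecreasing along visits to a type.

Each part below adds at most $2c$ agents, including agent 1. This fits because $(2p+2)c\le n$. All remaining agents have independent CP-nets with empty lists.

In every part, the added agents will not eat gates or items of any $Q_h$ or $Q^*_h$ before time $1/2$, with one exception. In the second run, agent 1 eats the first $k$ items of $Q_{i_0}$ together with $A_{i_0}$. These items then run out at tick $kc/(c+1)=k-\delta_0$, and she has added $\delta_0$ to the position of $Q_{i_0}$.

The *overflow* of a crowd in stage $s$ is the total number of ticks it spends in its rows for that stage after the respective gates have run out.

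**Claim 1.** *Let $\eta=0$ in the truthful run and $\eta=1$ in the second run. In stage $s$, the overflow of $B_{i_{s-1}}$ is $k(1+\eta\delta_{s-1})$, and that of $A_{i_{s-1}}$ is $k(1-\eta\delta_{s-1})$. Both occur within ticks $[\theta_s,\theta_s+2k]$.*

*Proof.* Only $B_h$ eats from $Q^*_h$, so its position is $\theta$. Thus the row of $B_h$ for $b_{s,w}$ applies exactly during $[\theta_s+w,\theta_s+w+1)$.

We use induction on $s$. Write $h=i_{s-1}$ and $\delta=\eta\delta_{s-1}\in[0,1]$. The position of $Q_h$ is the sum of three amounts:

- the amount $\theta$ eaten by $A_h$;
- the amount eaten by agent 1;
- the overflow so far of the $B$-crowds in stages $s'<L$ with $i_{s'}=h$.

Earlier stages end by tick $\theta_s-1$. Stage $s$ feeds a different type, and the overflow of later stages starts after tick $\theta_s+2k$. By the induction hypothesis and (2), the position of $Q_h$ is therefore
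$$\theta+N_{s-1}+\delta\qquad\text{for all }\theta\in[\theta_s-1,\theta_s+2k].$$
None of the queues $Q_h,Q_h^*$ runs out in these stages, since their positions are at most $\omega+k(L-1)+1<4k(L+1)$.

Put $\beta=\theta_s+w$. The position of $Q_h$ is strictly increasing, so the row of $A_h$ for $b_{s,w}$ applies exactly during $[\beta-\delta,\beta+1-\delta)$. Crowd $A_h$ eats $\delta$ of the gate before $B_h$ arrives. The two crowds finish it at tick $\beta+(1-\delta)/2$, which is no later than the end of either interval. So this gate gives overflow $(1+\delta)/2$ for $B_h$ and $(1-\delta)/2$ for $A_h$. Summing over the $2k$ gates proves the claim. ∎

In particular, the last stage directs $k$ items' worth of consumption to $Y$ in the truthful run, and $k-\Delta$ in the second run.

**(a)** Let $g$ be the last item of $Y$. Agent 1's true CP-net is independent, and her only nonempty list is $(g)$ in type $i_L$. Her misreport moves the first $k$ items of $Q_{i_0}$, in order, to the top of her row for type $i_0$. Let $U$ consist of her favorite bundle, which has $g$ and her own fillers of the other types.

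In the truthful run, $Y$ is exhausted by tick $\omega$. So $P(U)\le\omega/r\le3k(L+1)/r$.

In the second run, the last stage must finish $k-1$ items before it reaches $g$. It therefore leaves at least $q\min\{1,\Delta\}\ge1/2$ units of $g$ for agent 1. Nobody else eats $g$ before time $1/2$, so $g$ stays available until then. From tick $k$ to time $1/2$ she eats her favorite bundle. Hence $P'(U)\ge1/2-k/r\ge1/4$.

**(b)** Replace agent 1's filler in each type by a *private* item, which every other agent ranks last in every row. Agent 1 alone cannot exhaust it before time $1$. The others eat it only when it is the last item of its type. So it stays available until time $1$.

Let $h_0$ be a parent of $i_0$. Reserve an item $f$ of type $h_0$ and an item $e$ of type $i_0$. Add a crowd $C$ whose CP-nets have the single edge $h_0\to i_0$. All its members list $f$ in type $h_0$, and exactly $c-k$ of them list $e$ given $f$. Item $f$ lasts one tick. So $C$ eats $1-k/c$ of $e$ and leaves an amount that agent 1 needs exactly $k$ ticks to eat.

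Agent 1's true CP-net is independent. In type $i_0$ she lists $e$ and then the first $k$ items of $Q_{i_0}$. In type $i_L$ she lists $g$, placing it after those items if $i_L=i_0$. Her misreport moves the $k$ queue items ahead of $e$.

In the truthful run she eats $e$ until tick $k$. At that moment $A_{i_0}$ finishes the $k$ queue items, so she eats none of them. In the second run she eats them until tick $k-\delta_0$, and then eats $e$ until tick $2k-\delta_0$. Thus Claim 1 applies. As in (a), $g$ is exhausted by tick $\omega$ in the truthful run and lasts at least until time $1/2$ in the second run.

Before tick $2k$, the item $g$ is available in both runs, and her items outside type $i_0$ are constant and the same in both runs. Rearrange her consumption in the second run by placing the $k$ ticks of $e$ first. This does not change $P'$. At every time, and in every type, she now has an item at least as good as in the truthful run. Her CP-net is independent, so $P'$ gives every upper set at least the share that $P$ does. The misreport is therefore lossless.

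Let $U$ be the upper contour set of the bundle consisting of $g$ and her private items of the other types. In either run, she eats from $U$ exactly while $g$ is available. So $P(U)\le\omega/r$ and $P'(U)\ge1/2$.

**(c)** Add $8q$ agents, forming eight blocks and including agent 1. They have independent CP-nets and list $Y$ in type $i_L$. Agents in the same block have the same preference, so the profile is a replica. Agent 1 misreports as in (a). Since $i_0\neq i_L$, her row for type $i_L$ is unchanged.

Let $U$ be the set of bundles that contain an item of $Y$. It is the upper contour set of the bundle consisting of the last item of $Y$ and her worst items of the other types. In both runs she eats from $U$ until $Y$ is exhausted.

While $Y$ lasts, the eight blocks consume $8t$ items of it by time $t$. In the truthful run, the last stage consumes another $k$ items by time $\omega/r\le1/8$. So the $k+1$ items of $Y$ run out exactly at time $1/8$, and $P(U)=1/8$.

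In the second run, at most $8t+k-\Delta$ items of $Y$ are consumed by any time $t\le1/2$. Hence $P'(U)\ge\min\{1/2,(1+\Delta)/8\}$, and the gain is at least $\min\{3,\Delta\}/8$. ∎

### Proof of Proposition 2

Lemma 4 applies to every type, so $\rho^{sd}(G)=1$.

Let $\lambda=1+1/q$. We claim that $\tau'_o\le\lambda\tau_o$ for every item $o$. Otherwise, choose a counterexample with $\tau_o$ smallest. Then $\lambda\tau_o<\tau'_o\le1$.

An agent $j\ne1$ who eats $o$ in the truthful run does so during an interval $[t_j,\tau_o)$. Every item that she ranks above $o$ is exhausted by $t_j<\tau_o$. By the choice of $o$, these items are exhausted by $\lambda t_j$ in the second run. So in that run she eats $o$ throughout $[\lambda t_j,\lambda\tau_o)$.

These agents consume at least $q-\tau_o$ units of $o$ in the truthful run. In the second run they therefore consume at least
$$\lambda(q-\tau_o)>\lambda q-1=q$$
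units, which is impossible.

By the claim, no bundle of $U$ is available after time $\lambda T$ in the second run, where $T=P(U)$. Thus $P'(U)\le\lambda P(U)$, which gives both $\rho(G)\le1+1/q$ and $\gamma(G)\le1/q$. ∎
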